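# Hardness of Decentralized MDPs with a Single Interaction State

Claude

*Autonomous unpublished manuscript*

**Keywords:** decentralized Markov decision process, sparse interaction, computational complexity, undecidability

## Abstract

Melo and Veloso's decentralized sparse-interaction MDPs (Dec-SIMDPs) describe agents that are coupled, and observe one another, in only a small part of the joint state-space. Their report leaves the worst-case complexity of the model open. We settle it in the sparsest nontrivial case: two agents with independent, time-invariant dynamics, whose rewards and observations are coupled at exactly one joint state. Exact planning with a finite horizon, given in unary, is already NEXP-complete, as it is for general Dec-MDPs. If one agent is an uncontrolled Markov chain, the same problem is PSPACE-complete, and the value is PSPACE-hard to approximate to inverse-polynomial additive error. Finally, for every rational discount factor in (0,1), it is undecidable whether ignoring the interaction is exactly optimal, even when one agent is uncontrolled and the other is deterministic and has three states. Thus no bound on the number of interaction states, other than zero, is enough to make planning tractable.

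## 1 Introduction

Finite-horizon planning is NEXP-complete for two agents in a Dec-MDP [4], and takes polynomial time if the agents are completely independent. Models with sparse interactions are meant to lie between these extremes. In the Dec-SIMDP model of Melo and Veloso [12], agents evolve separately except in designated interaction areas, where they also see each other's state.

Melo and Veloso give two heuristics for this model, MPSI and LAPSI. Each fixes a policy for the other agents and solves the resulting POMDP approximately, in polynomial time for two agents. They leave the complexity of the model open, and conjecture that it can be related to that of single-agent partially observable models.

Since the model is motivated by the small size of the interaction areas, the natural way to improve on their results would be an algorithm whose cost is governed by that size. One of their examples gives the extreme test [12, Fig. 3]. Two robots must operate two switches at the same moment, and can communicate only while both stand at the switches. The interaction area is a single joint state. We call such problems, with arbitrary local MDPs, *two-switch problems*.

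There is reason to expect them to be easy. Hardness proofs for Dec-MDPs use the state to store a clock and the progress of a test while the agents interact. Here, an agent can interact only by entering one particular local state, which erases everything its MDP had stored. Adding even a clock to the state would multiply the number of interaction states.

We show that the *time* of a visit to the switch can carry the lost information. This leads to two groups of results, summarized in Table 1. First, exact finite-horizon planning in two-switch problems is NEXP-complete. The conjecture above, read as membership in PSPACE, therefore fails unless PSPACE = NEXP. Second, suppose that one agent is *passive*, that is, has only one action. The POMDP used by MPSI and LAPSI is then an exact model, and we show that it is PSPACE-complete with a finite horizon and undecidable with discounting.

**Table 1:** Complexity of comparing the optimal value exactly with a threshold. Finite horizons are in unary.

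| Setting | No interaction state | One interaction state | General Dec-MDP or POMDP |
|---|---|---|---|
| Two agents, finite horizon | in P | **NEXP-complete** (Theorem 3.4) | NEXP-complete [4] |
| One agent passive, finite horizon | in P | **PSPACE-complete** (Theorem 4.2) | PSPACE-complete [13] |
| One agent passive, discounted | in P | **undecidable** (Theorem 4.3) | undecidable [11] |

The main text explains the ideas, and Appendix A contains the full proofs.

## 2 Decision Theoretic Models with a Single Interaction

We first define the model and then describe the special form taken by all our hard instances.

### 2.1 Two-Switch Problems

**Definition 2.1.** *A* two-switch problem *consists of two finite MDPs $(\mathcal X_k,\mathcal A_k,\mathsf P_k,r_k)$, $k=1,2$, each with an initial state $x_k^0$ and a* switch *$s_k\in\mathcal X_k$, together with a function $r^I$ on $\mathcal A_1\times\mathcal A_2$. With $x^*=(s_1,s_2)$, the joint transitions and rewards are*

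$$\mathsf P(x,a,y)=\mathsf P_1(x_1,a_1,y_1)\,\mathsf P_2(x_2,a_2,y_2),$$

$$r(x,a)=r_1(x_1,a_1)+r_2(x_2,a_2)+r^I(a)\,\mathbb I[x=x^*].$$

*At time $t$, agent $k$ observes $X_k(t)$ and the bit $\mathbb I[X(t)=x^*]$. When this bit is 1, the agents* meet.

This is a Dec-SIMDP with no shared state component and with the single interaction area $\{x^*\}$. Here, as in the examples of [12], a reward coupling makes only the states in its support interaction states.

All data are explicit tables of rationals and do not depend on time. A policy may use the agent's whole history. Randomized policies are mixtures of deterministic ones, so we consider only the latter. The optimal values are

$$V_T^*=\max_\pi\mathbb E_\pi\Big[\sum_{t=0}^{T}r(X(t),A(t))\Big],\qquad V_\gamma^*=\sup_\pi\mathbb E_\pi\Big[\sum_{t=0}^{\infty}\gamma^t r(X(t),A(t))\Big].$$

The horizon $T$ is always given in unary.

### 2.2 Standard Problems and Solo Runs

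We call a two-switch problem *standard* if:

- The local rewards are nonpositive, and are zero for a passive agent.
- At its switch, each non-passive agent has a cost-free action *press*. It leads to an absorbing state *done* with zero reward.
- $r^I(a)=1$ if every non-passive agent presses, and $r^I(a)=0$ otherwise.

Pressing at the first meeting earns 1 immediately, and no continuation can earn more. We therefore consider only policies that press whenever the observed bit is 1. In particular, allowing further communication at a meeting would not change the value of a standard problem.

The *solo run* of an agent is the random trajectory that its policy generates when it is given the bit 0 at every step. The two solo runs are independent. The actual process follows them until the first time at which both are at their switches.

## 3 Joint Planning in Two-Switch Problems

In this section we introduce a game with many meeting places, simulate it with a single one, and deduce NEXP-completeness.

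### 3.1 Layered Games

**Definition 3.1.** *A* layered MDP *is a finite set of* sites, *partitioned into layers $0,\dots,H$, with a single* root *in layer 0. Each site in a layer $h<H$ has a nonempty finite set of* options, *which are rational distributions on layer $h+1$.*

*A* layered game *is a pair of layered MDPs with site sets $Y_1,Y_2$ and the same odd $H$. The sets may overlap, but a common site must lie in the same even layer of both. A* strategy *for player $k$ chooses options as a function of its own path. We write $h^*$ for the first layer in which the two independent paths share a site, with $h^*=\infty$ if there is none.*

We represent sites by times, using a standard construction of sets with distinct sums (compare [5]).

**Lemma 3.2.** *Given a set $Y$ partitioned into nonempty layers $0,\dots,H$, one can compute in polynomial time integers $D$ and $\tau(y)$, $y\in Y$, bounded by a polynomial in $|Y|$, such that:*

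(i) *$hD<\tau(y)<hD+D/3$ for every $y$ in layer $h$;*

(ii) *for each $r\le3$, the sum $\tau(y_1)+\dots+\tau(y_r)$ determines the multiset $\{y_1,\dots,y_r\}$.*

*Proof.* Number the sites $1,\dots,N$, and let $Q=3N^3+1$ and $D=Q^3$. Give site $i$, in layer $h$, the time $hD+i+i^2Q+i^3Q^2$. When at most three times are added in base $Q$, no carry leaves any of the three lowest digits. This gives (i). These digits are the first three power sums of the site numbers, so Newton's identities give (ii). □

Being at site $y$ will correspond to being at the switch at time $\tau(y)$. For each site $x$ and each option $\mu$ at $x$, the agent has a *move* $(x,\mu)$ at its switch. The move draws $x'\sim\mu$ and returns the agent to the switch after exactly $\tau(x')-\tau(x)$ steps. It uses a chain of countdown states in which actions have no effect. We call $x$ the *tail* and $x'$ the *head* of the move.

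A move is *legal* if it is played at the time of its tail. The MDP cannot enforce legality, because it does not know the time. The next theorem enforces it through incentives.

**Theorem 3.3.** *Given a layered game, one can compute in polynomial time a standard two-switch problem, a horizon $T$, and rationals $\psi(h)$ for $h\in\{0,2,\dots,H-1,\infty\}$, such that $\psi(H-1)>\psi(\infty)$ and*

$$V_T^*=\max\ \mathbb E[\psi(h^*)],$$

*where the maximum is over pairs of strategies in the game.*

*Proof.* See Appendix A.1. Each agent is assigned at random to play the game, to stay idle, or to inspect the other agent at one time. Moves are priced so that the chance of meeting an inspector pays for a legal move but not for an illegal one. After visiting its switch, an inspector has the same actions as a player, so the prices must also persuade it to stop. □

### 3.2 Complexity of Joint Planning

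**Theorem 3.4.** *Given a two-switch problem, a horizon $T$ in unary and a rational $\theta$, deciding whether $V_T^*\ge\theta$ is NEXP-complete.*

*Proof.* See Appendix A.2. Each player receives a random cell of an exponentially large grid and chooses a tile for it. The cells are independent, but the players meet early unless the cells are equal or neighboring. Conditional on not having met, they therefore face a tiling test. □

If the observed bit is removed, a two-switch problem has independent transitions and observations, and the question is in NP [8]. Mutual observation at one joint state thus accounts for the entire increase from NP to NEXP.

## 4 Planning with a Passive Agent

We now let agent 2 be a Markov chain. We describe which statistics its visits to the switch can have, and then derive two lower bounds.

### 4.1 Schedules and Their Values

**Lemma 4.1.** *Let $0<\beta\le1/8$ be rational and let $\lambda=1-4\beta$. Let $(b_t)_{t\ge1}$ and $(w_t)_{t\ge1}$ be rational sequences that vanish for $t>L$ and satisfy*

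$$\sum_t\lambda^{-t}|b_t|\le\beta^2,\qquad\sum_t\lambda^{-t}|w_t|\le\beta^2 .$$

*One can compute in polynomial time a Markov chain $\mathsf P_2$ on $2L+3$ states, with $x_2^0\ne s_2$, such that*

$$\mathsf P_2^t(x_2^0,s_2)=\beta+b_t,\qquad \mathsf P_2^t(s_2,s_2)=\beta-w_t\qquad(t\ge1).$$

*Only the row of $x_2^0$ depends on $b$.*

*Proof.* See Appendix A.3. □

The *schedule* of agent 1 is the finite or infinite sequence $t_1<t_2<\cdots$ of positive times at which its solo run is at $s_1$. Fix a schedule. Let $f_i$ be the probability that the first meeting occurs at $t_i$, and let $q_i=1-f_1-\dots-f_i$. Splitting the event $X_2(t_i)=s_2$ according to the time of the first meeting gives

$$\beta+b_{t_i}=f_i+\sum_{1\le j<i}f_j(\beta-w_{t_i-t_j}),$$

that is,

$$f_i=\beta q_{i-1}+b_{t_i}+\sum_{1\le j<i}w_{t_i-t_j}f_j. \tag{1}$$

In this section the only cost is a payment of $\gamma c$, made by agent 1 one step before each visit to $s_1$. The value of a schedule is then

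$$J=\sum_{i\ge1}\gamma^{t_i}e_i,\qquad e_i=f_i-c\,q_{i-1}. \tag{2}$$

We call $e_i$ the *excess* of visit $i$. The value of a policy is the expectation of $J$ over its solo run.

### 4.2 Approximate Planning

**Theorem 4.2.** *For two-switch problems in which agent 2 is passive, deciding whether $V_T^*\ge\theta$ is PSPACE-complete. Approximating $V_T^*$ to additive error $1/N$, with $N$ given in unary, is PSPACE-hard even for rewards in $[-1,1]$. The same hardness holds for $V_\gamma^*$ when $1/(1-\gamma)$ is an integer given in unary.*

*Proof.* See Appendix A.4. Agent 1 plays a stochastic satisfiability game using the moves of Section 3.1. The sequence $b$ rewards legal play, and $w$ penalizes contradictory pairs of choices. □

### 4.3 Exact Planning with Discounting

Let the *simple robot* be the following deterministic MDP. Its states are *off*, $s_1$ and *done*, and it starts at *off*. From either of the first two states, *wait* leads to *off*, *look* leads to $s_1$ at cost $\gamma/8$, and *press* leads to *done*. The robot can follow any schedule. In its individual MDP, the optimal policies are those that never look, and they have value 0.

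**Theorem 4.3.** *For every rational $\gamma\in(0,1)$ there is a standard two-switch problem with the following properties. Agent 1 is the simple robot, agent 2 is passive, and all data are fixed except the distribution of $X_2(1)$. Given that distribution, it is undecidable whether $V_\gamma^*>0$.*

*Proof.* See Appendix A.5. Equation (1) is a linear recurrence whose coefficients are selected by the gaps between visits. We let gaps encode letters and choose $w$ so that the excesses store the state distribution of a probabilistic automaton. Their discounted contributions cancel exactly, except for the automaton's output. Leaving the encoding loses at least as much as all later visits can recover. □

### 4.4 Consequences for LAPSI and MPSI

With a passive partner, both heuristics model the other agent correctly. Their only error comes from the generalized $\alpha$-vector approximation of [12, Section 4], for which Melo and Veloso state a bound in terms of a quantity called dispersion.

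One might hope to refine that approximation to any desired accuracy when there are few interaction states. Suppose that a planner achieved loss $1/N$ on two-switch problems with rewards in $[-1,1]$, and that both planning and executing its policy took time polynomial in the input size, $N$ and $1/(1-\gamma)$. Simulating the policy would estimate $V_\gamma^*$, so Theorem 4.2 would give PSPACE = BPP.

Theorem 4.3 gives an unconditional limit. No algorithm can decide whether the agents lose anything by following the optimal policies of their individual MDPs.

## 5 Related Work

Dec-SIMDPs grew out of the interaction-driven Markov games of Spaan and Melo [18]. DeWeese and Qu [7] study a related model with a metric structure and prove guarantees that improve with the visibility radius. Their guarantees use bounded speed and advance warning of an interaction, neither of which follows from a small number of interaction states.

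Bernstein et al. [4] proved NEXP-completeness for Dec-MDPs. Appendix A.2 adapts their idea of giving two agents grid cells one bit at a time. Independent transitions and observations were studied in [2, 8], and Allen and Zilberstein [1] showed that several small relaxations of independence restore NEXP-hardness. These are the closest predecessors of Theorem 3.4. To our knowledge, none of these NEXP-hardness results confines the coupling to a bounded number of joint states. Theorem 3.3 is the new step that does so.

For general POMDPs, PSPACE-completeness is proved in [13], hardness of approximation in [10], and undecidability with discounting in [11]. Pontiggia et al. [15] prove undecidability for locally fully observable Dec-MDPs, using an automaton that compares two agents' actions at every step. Theorem 4.3 needs only one controlled agent and one coupled state. It can also be read as a result on search for a Markovian target [14], when only one site can be searched.

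Several of our tools are borrowed. Representing a signed linear system as a perturbation of a stochastic one goes back to Turakainen [19], and Lemma 4.1 is an explicit instance of the invariant-polytope method of positive realization [3]. The connection between interactive proofs and stochastic satisfiability is developed by Condon et al. [6]. Jonáš et al. [9] also encode agents' choices in arrival times, in a reduction for a multiagent shortest-path problem. The fixed automaton used for Theorem 4.3 is due to Rote [16].

## 6 Conclusion

For the three questions in Table 1, one interaction state already gives the complexity of the unrestricted model. Efficient algorithms with exact or fully polynomial guarantees must therefore use more than sparsity, for instance structure in the local dynamics.

The results have limits. The gap in Theorem 3.4 is exponentially small, and Theorem 4.3 concerns exact comparison only, since discounted values can be approximated by truncation. Theorem 4.2 gives an inverse-polynomial gap, and we do not know whether a constant gap is possible when the total reward is bounded. Our instances also reward meetings and use specially designed local MDPs. They do not settle the complexity of collision avoidance in the grid environments tested in [12].

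## A Proofs

### A.1 Proof of Theorem 3.3

**Construction.** Apply Lemma 3.2 to $Y=Y_1\cup Y_2$. Let $C_k$ be the set of sites in the odd layers of $Y_k$, so that $C_k\cap Y_{3-k}=\emptyset$. Set

$$T=\max_y\tau(y),\qquad \nu=\frac1{4|Y|},\qquad\varepsilon=\frac{\nu}{100\,T}.$$

The first transition of agent $k$, whatever its action, assigns it a role:

- With probability $\varepsilon^3$ it is a *player*, and first reaches $s_k$ at the time of the root of $Y_k$.
- For each $z\in C_{3-k}$, with probability $\nu$ it is an *inspector* for $z$, and first reaches $s_k$ at time $\tau(z)$.
- Otherwise it is *idle* and goes to *done*. This has probability at least $1/2$.

The delays use countdown states, so the MDP does not retain the role.

At $s_k$ the agent may press, or play any move $(x,\mu)$ of its own layered MDP. A move *succeeds* with probability $\varepsilon$, and then acts as in Section 3.1. Otherwise it leads to *done*. A move whose tail is in layer $h$ costs

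$$c_h=\begin{cases}\varepsilon\nu/2&\text{if }h\text{ is even (an \emph{expensive} move)},\\ \varepsilon^2\nu/4&\text{if }h\text{ is odd (a \emph{cheap} move)}.\end{cases}$$

There are no other costs.

**Lemma A.1.** *In the solo runs of an optimal joint policy, with probability one, an agent at its switch plays a legal move if it has one, and presses otherwise.*

*Proof.* First visits occur at times of sites, and legal moves return at times of sites. By induction and symmetry, it suffices to consider a solo history $\omega$ of agent 1 that has positive probability and ends at $s_1$ at a time $\tau(y)$.

Fix the policy of agent 2 and condition on $\omega$. For a continuation of agent 1's policy after $\omega$, define:

- $G$, its expected gain in team reward over pressing immediately;
- $p$, the probability that the first meeting occurs in $(\tau(y),T]$;
- $\bar c$, the expected cost of the continuation in agent 1's solo run.

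The continuation used by an optimal policy maximizes $G$. We have

$$p-\bar c\ \le\ G\ \le\ 2p-\bar c/2. \tag{3}$$

Indeed, a new meeting earns 1 and saves agent 2's remaining costs, which total at most $(T+1)\varepsilon\nu/2\le1$. Agent 1 pays at most its solo costs, and pays all of them if agent 2 is idle.

*Illegal moves are worse than pressing.* Suppose that the continuation begins with $(x,\mu)$, where $x\ne y$, and let $x'$ be the head if the move succeeds. Let $n_1$ count the successful moves of agent 1 after $\omega$, and let $n_2$ count all successful moves of agent 2, both in the solo runs. By independence,

$$\mathbb P[n_1+n_2\ge r]\le\sum_{j=0}^r\mathbb P[n_1\ge j]\,\mathbb P[n_2\ge r-j]\le(r+1)\varepsilon^r. \tag{4}$$

Suppose that agent 2 is an inspector for $z\in C_1$, that the first meeting occurs after $\tau(y)$, and that at most two of the counted moves lead up to it. At least one of these belongs to agent 1. Also $z\ne y$, since otherwise the agents would have met by time $\tau(y)$.

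Equate the two agents' expressions for the meeting time and move the negative terms across. Each side is a sum of the same number, at most three, of site times. Lemma 3.2(ii) gives an equality of multisets,

$$\{y\}\uplus\{\text{heads of 1}\}\uplus\{\text{tails of 2}\}=\{z\}\uplus\{\text{tails of 1}\}\uplus\{\text{heads of 2}\}. \tag{5}$$

If only one move is involved, (5) reads $\{y,x'\}=\{z,x\}$. This is impossible, because $x\notin\{y,x'\}$. A meeting with an inspector thus needs at least two successful moves. Agent 2 is a player with probability $\varepsilon^3$, so (4) gives $p\le\varepsilon^3+3\varepsilon^2\le4\varepsilon^2$. If the first move is expensive, then

$$G\le8\varepsilon^2-\varepsilon\nu/4<0 .$$

Now let the first move be cheap. Since $z\ne y$ and $z\notin Y_2$, equation (5) forces $z$ to be the head of a move of agent 1. The head $x'$ lies in an even layer, so $z$ must be the head of a second move of agent 1, with some tail $x''$. Then (5) reads $\{y,x',z\}=\{z,x,x''\}$, which again forces $x\in\{y,x'\}$. A meeting with an inspector thus needs at least three successful moves. Hence $p\le5\varepsilon^3$ and

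$$G\le10\varepsilon^3-\varepsilon^2\nu/8<0 .$$

*Legal moves can do better than pressing.* If $y\in Y_1$ lies in an even layer, play one legal move and then press. With probability $\varepsilon\nu$ the move succeeds and agent 2 is the inspector for its head. By (3), $G\ge\varepsilon\nu/2>0$.

If $y\in Y_1$ lies in an odd layer below $H$, play two legal moves and then press. Then

$$G\ge\varepsilon^2\nu-\varepsilon^2\nu/4-\varepsilon\cdot\varepsilon\nu/2>0 .$$

In all remaining cases there is no legal move. □

**The value.** By Lemma A.1, under an optimal policy an inspector presses at its first visit, and a player follows a strategy of the layered game until a move fails or it reaches layer $H$. Conversely, every pair of strategies defines such a policy.

To evaluate it, first draw both complete paths in the game. Then draw the roles and the successes of the moves independently of the paths. A player that has reached layer $h$ has expected remaining solo cost

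$$R_h=\sum_{j=h}^{H-1}\varepsilon^{j-h}c_j .$$

The team reward is the negative of the total solo cost, plus, if a meeting occurs, 1 and the solo costs that the meeting saves.

Two inspectors never meet, since $C_1\cap C_2=\emptyset$. In each odd layer, exactly one inspector assignment matches a given player's path. Two players meet exactly when both reach layer $h^*$. Given the paths, the expected reward is therefore $\psi(h^*)$, where

$$\psi(\infty)=-2\varepsilon^3R_0+2\varepsilon^3\nu\sum_{j\le H,\ j\text{ odd}}\varepsilon^j(1+R_j),\qquad \psi(h)=\psi(\infty)+\varepsilon^{6+2h}(1+2R_h).$$

These numbers are computable in polynomial time, and $\psi(H-1)>\psi(\infty)$. □

### A.2 Proof of Theorem 3.4

For membership, guess the two policy trees and evaluate them in exponential time, as in [4].

For hardness we use the following NEXP-complete problem (see [4]). The input is a tile set $\mathcal T$, a distinguished tile, relations $\mathcal H,\mathcal V\subseteq\mathcal T^2$, and $n$ in unary. The question is whether some $F:\{0,\dots,2^n-1\}^2\to\mathcal T$ has the distinguished tile at $(0,0)$ and satisfies

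$$(F(i,j),F(i+1,j))\in\mathcal H,\qquad(F(i,j),F(i,j+1))\in\mathcal V$$

wherever these cells exist. We build a layered game in three stages. The players' sites are distinct except where we identify them.

*Drawing cells.* Player $k$ draws $2n$ fair bits. They spell $i_k$ and then $j_k$, least significant bit first. Its site stores a five-bit *record*: the last two bits drawn, the lowest bits of $i_k$ and $j_k$, and a flag saying whether all bits so far are zero. Entries not yet drawn are set to 0.

For $n$-bit numbers $u,u'$, write $d_r=u_r\oplus u'_r$. By the carry rule for addition, $u'-u\in\{0,1\}$ if and only if

$$d_r=u_{r-1}\wedge d_{r-1}\quad(1\le r<n),\qquad u_{n-1}\wedge d_{n-1}=0 .$$

In that case $u'-u=d_0$. We apply these conditions to $(i_1,i_2)$ and to $(j_1,j_2)$. Each condition can be read from the two records just after the last bit that it involves is drawn.

After each draw, we add one layer for each pair of records that violates a condition due at that draw. In this layer both players copy their records, and the two sites carrying the violating pair are identified. The paths avoid each other throughout this stage exactly when

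$$i_2-i_1\in\{0,1\}\quad\text{and}\quad j_2-j_1\in\{0,1\}. \tag{6}$$

This event has probability $p_0=(2^{n+1}-1)^2/2^{4n}$.

*Choosing tiles.* Each player chooses a tile. This is its only choice, so a strategy is a map $F_k$ from cells to tiles. Its *data* are now a record and a tile, with $Z=32|\mathcal T|$ possible values.

Given data for both players, take the exclusive-or of their stored lowest bits in each coordinate. Call the data *consistent* in the following cases:

- The result is $(0,0)$, the tiles are equal, and they are the distinguished tile if player 1's flag is set.
- The result is $(1,0)$ and the pair of tiles is in $\mathcal H$.
- The result is $(0,1)$ and the pair of tiles is in $\mathcal V$.
- The result is $(1,1)$.

*Comparing tiles.* Each player draws a uniformly random guess of the other's data. For each consistent pair $(z_1,z_2)$, we identify player 1's site with data $z_1$ and guess $z_2$ with player 2's site with data $z_2$ and guess $z_1$.

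Finally, insert copying layers without identifications so that all common sites lie in even layers and the guessing layer is layer $H-1$. The game has polynomial size.

For $h<H-1$, the probability $\mathbb P[h^*=h]$ does not depend on the strategies, and dynamic programming over pairs of sites computes it. The remaining probability $p_0$ is divided between $h^*=H-1$ and $h^*=\infty$, and

$$\mathbb P[h^*=H-1]\le p_0/Z .$$

Equality holds exactly when all pairs of cells satisfying (6) receive consistent data. This happens exactly when $F_1=F_2$ and this map is a valid tiling.

Apply Theorem 3.3, and let $\theta$ be the value that $\mathbb E[\psi(h^*)]$ would take in the case of equality. Since $\psi(H-1)>\psi(\infty)$, we have $V_T^*\ge\theta$ if and only if a tiling exists. □

### A.3 Proof of Lemma 4.1

Index the coordinates of $\mathbb R^{L+1}$ by $0,\dots,L$, with unit vectors $\boldsymbol\delta_j$. Define the shift $Sv=(v_1,\dots,v_L,0)$ and the seminorm

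$$\|v\|=\sum_{j=1}^L\frac{|v_j|}{\beta\lambda^j}.$$

The states are $s_2$, $x_2^0$, $o$, and $(j,\pm)$ for $1\le j\le L$. Label them by the vectors

$$\phi(s_2)=(1-\beta,-w_1,\dots,-w_L),\qquad\phi(x_2^0)=(-\beta,b_1,\dots,b_L),$$

$$\phi(o)=-\frac{\beta}{1-\beta}\,\phi(s_2),\qquad\phi(j,\pm)=\phi(o)\pm\beta\lambda^j\boldsymbol\delta_j .$$

Then $\|\phi(s_2)\|\le\beta$, and every state satisfies $\phi(x)_0=\mathbb I[x=s_2]-\beta$ and $\|\phi(x)\|\le1+\beta$.

Fix a state $x$ and put $v=S\phi(x)$. We have

$$|v_0|\le\beta\lambda(1+\beta)\le\beta,\qquad\|v\|\le\lambda(1+\beta)\le1-3\beta .$$

The vector $d=v-\frac{v_0}{1-\beta}\phi(s_2)$ therefore has $d_0=0$ and $\|d\|\le1-2\beta$.

From $x$, go to $s_2$ with probability $\beta+v_0\in[0,2\beta]$. For each $j$ with $d_j\ne0$, go to $(j,\operatorname{sign}d_j)$ with probability $|d_j|/(\beta\lambda^j)$. Go to $o$ with the remaining probability, which is nonnegative. The expected label of the next state is

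$$(\beta+v_0)\phi(s_2)+(1-\beta-v_0)\phi(o)+d=\frac{v_0}{1-\beta}\phi(s_2)+d=S\phi(x).$$

The expected label after $t$ steps is thus $S^t\phi(x)$. Coordinate 0 gives both formulas. Only the row of $x_2^0$ uses $b$. □

### A.4 Proof of Theorem 4.2

With a passive agent the problem is a POMDP, so membership in PSPACE follows from [13].

For hardness we use a standard consequence of IP = PSPACE [17], obtained by applying the Cook–Levin reduction to a public-coin verifier with perfect completeness (see also [6]). The input is a 3-CNF formula whose variables are set in order. Each is set either by a fair coin or by a player who sees the earlier values. It is PSPACE-hard to distinguish *yes-instances*, which the player can satisfy with probability 1, from *no-instances*, where the probability is at most $1/2$.

**Construction.** Form a layered MDP with a root, then a layer of two sites for each variable, and then a layer for each clause with one site per literal. Let $n$ be the number of layers after the root. A coin layer is entered by the uniform distribution. In every other layer the player chooses the site.

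A value site *conflicts* with a literal site if it makes that literal false. In a yes-instance the player can always avoid conflicts. In a no-instance, every strategy produces one with probability at least $1/2$.

Take times from Lemma 3.2 and subtract the time of the root, which preserves all differences and property (ii). Let $L$ be the largest resulting time, and set

$$c=\beta=\frac1{8L},\qquad\eta=\frac{\beta^2}{4L}.$$

Agent 1 starts at $s_1$. There it may press or play any move, and moves always succeed. It pays $\gamma c$ in the last countdown state before each visit.

We use either $\gamma=1$ with $T=L$, or $\gamma=1-1/(2L)$ with an infinite horizon. In the first case, (2) is summed over $t_i\le T$. A payment for a visit after the horizon can only lower the value, and the policy used for yes-instances makes no such payment.

Let $b_t=\eta\gamma^{-t}$ if $t$ is the time of a non-root site. Let $w_g=-\eta$ if $g$ is the difference between the times of two conflicting sites. All other entries are zero. Since $\lambda^{-L}\le2$ and $\gamma^{-L}\le2$, Lemma 4.1 applies. By (1) and (2),

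$$J=\eta\cdot\#\{i:t_i\text{ is the time of a site}\}+\sum_{j<i}\gamma^{t_i}w_{t_i-t_j}f_j .$$

The last sum is nonpositive. Every move lasts more than $2D/3$, so at most one site time is visited in each layer.

**Analysis.** There are three kinds of solo run.

First, suppose that a run makes $n$ legal moves without a conflict. By Lemma 3.2(ii), the difference between two distinct site times determines the two sites. Hence $J=n\eta$ if the run then stops, and $J\le n\eta$ in any case.

Second, suppose that a run stops early or makes an illegal move among its first $n$ moves. Then it misses a layer, and $J\le(n-1)\eta$. For an illegal move this is seen as follows. If the first one is played at time $\tau(y)$, with tail $x\ne y$ and head $x'$, it ends at $\tau(y)+\tau(x')-\tau(x)$. By Lemma 3.2(ii), this is not a site time. Two moves last more than $4D/3$, so a further move overshoots the layer after that of $y$.

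Third, suppose that a run makes $n$ legal moves with a conflict. For $j\le n$, equation (1) gives $f_j\le\beta+2\eta\le2\beta$. Hence $q_{j-1}\ge1-2\beta L=3/4$, and so $f_j\ge3\beta/4-\eta\ge\beta/2$. The conflict therefore gives $J\le n\eta-\eta\beta/4$.

In a yes-instance the optimal value is $n\eta$. In a no-instance, extend any policy to a strategy by choosing arbitrarily from its first illegal move or early stop onwards. This shows that runs of the first kind have probability at most $1/2$. The optimal value is then at most $n\eta-\eta\beta/8$. The gap is $\eta\beta/8=2^{-14}L^{-4}$, which proves all the hardness claims. □

### A.5 Proof of Theorem 4.3

Rote [16, Theorem 2(b)] gives a fixed finite set of rational stochastic $m\times m$ matrices, with $m=11$, for which the following is undecidable. Given a rational probability row vector $v$, is there a product of these matrices such that the first entry of $vM_1\cdots M_n$ exceeds $1/4$? The empty product can be tested separately, so we may require $n\ge1$. With $\zeta=(\frac34,-\frac14,\dots,-\frac14)^\top$, the condition is

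$$vM_1\cdots M_n\zeta>0. \tag{7}$$

Set $c=1/8$, $\rho=7/8$, $B=m+2$ and $K=2B$. The definitions in Section 4.1 give $e_j=\rho q_{j-1}-q_j$, and hence

$$f_j-\rho f_{j-1}=e_j-e_{j-1},\qquad 7f_j-q_j=8e_j. \tag{8}$$

**Letters and gaps.** A *letter* is a triple $a=(M,\chi,h)$, consisting of one of the matrices, a flag $\chi\in\{0,1\}$, and a *phase* $h\in\mathbb Z/3B\mathbb Z$. Its *position* is the $l\in\{1,\dots,B\}$ congruent to $h$ modulo $B$.

The letter $(M',\chi',h')$ *may follow* $a$ if $h'=h+1$ and either $l=B$ or $(M',\chi')=(M,\chi)$. A word is *regular* if each letter may follow its predecessor. A *block* is a regular word with positions $1,\dots,B$. Every letter belongs to exactly one block.

Number the letters $1,\dots,N$. Choose an integer $D>K(K+1)^N$ with $\gamma^D\le2^{-K-5}$, and put $L=(K+1)D-1$. The $j$th letter $a$ has *gap* $g(a)=D+(K+1)^j$. The *duration* of a word is the sum of its gaps.

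A word of $k\le K$ letters has duration strictly between $kD$ and $(k+1)D$. Its duration modulo $D$, written in base $K+1$, determines its multiset of letters. If the word is regular, this multiset determines the order, because the phases form a proper arc of the cycle. Words of more than $K$ letters have duration greater than $L$.

**Intended excesses.** For a block $a_1\cdots a_B$ with flag $\chi$, define linear forms on row vectors $u\in\mathbb R^m$ by

$$\ell_{a_l}(u)=\begin{cases}-u_l&l\le m,\\[2pt] \displaystyle\sum_{r=1}^m\gamma^{-(g(a_{r+1})+\dots+g(a_{m+1}))}u_r+\chi\,u\zeta&l=m+1,\\[2pt] 0&l=B.\end{cases}$$

Put $\ell^-_{a_l}=\ell_{a_{l-1}}$ for $l>1$, and $\ell^-_{a_1}=0$. The forms have the following property.

> (∗) Suppose that $u\ge0$, and that successive visits are preceded by the gaps $g(a_l)$ and have excesses $\ell_{a_l}(u)$. The first $l$ of these visits contribute at most 0 to (2) if $l\le m$, and a positive multiple of $\chi\,u\zeta$ if $l>m$.

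**The chain.** Let $\kappa>0$ be a small rational, fixed below, and set $\beta=c-\kappa$. Take indeterminates $F_1,\dots,F_K$, where $F_k$ will stand for $f_{i-k}$. For a letter $a$ with matrix $M$ and position $l$, define a row vector $U_a(F)$ by

$$U_a(F)_r=\sum_{k=l}^{l+B-r-1}(F_k-\rho F_{k+1}),\qquad r=1,\dots,m.$$

Define coefficients $w_k^a$ by

$$\sum_{k=1}^Kw_k^aF_k=7\kappa F_1+\kappa^2(\ell_a-8\kappa\ell_a^-)\big(U_a(F)M\big). \tag{9}$$

Thus $w_k^a=7\kappa\,\mathbb I[k=1]+O(\kappa^2)$, and $w_k^a=0$ for $k\ge l+B$. Now set

$$w_g=\begin{cases}w_k^a&\text{if }g\text{ is the duration of a regular word of }k\le K\text{ letters ending in }a,\\ -2^{L+7}\kappa&\text{for all other }1\le g\le L,\\ 0&\text{for }g>L.\end{cases}$$

The input $v$ enters through a fictitious past. Fix any block, written $a_{1-B}\cdots a_0$. Put $t_0=0$ and $t_j-t_{j-1}=g(a_j)$ for $1-B<j\le0$. Let $u^0=\kappa v$ and $q_0=1$. For $j=0,-1,\dots,1-B$, define

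$$e_j=\ell_{a_j}(u^0),\qquad q_{j-1}=(q_j+e_j)/\rho,\qquad f_j=q_{j-1}-q_j .$$

The identities (8) then hold for fictitious indices too, wherever their terms are defined. For $t\ge1$ let

$$b_t=\sum_{j=1-B}^0w_{t-t_j}f_j ,$$

which vanishes for $t>L$.

The numbers $w_g$, $b_t$ and the fictitious $e_j$ are all $O(\kappa)$, uniformly in $v$, while $L$ does not depend on $\kappa$. We can therefore fix $\kappa$, independently of $v$, so that:

- (a) the hypotheses of Lemma 4.1 hold;
- (b) $q_{j-1}>0$ and $|e_j|\le q_{j-1}/16$ for all fictitious $j$;
- (c) $\kappa+2^L\max_g|w_g|\le1/16$;
- (d) $w_g\le8\kappa$ for all $g$, and $w_g\le2^{-L-1}\kappa$ unless $g$ is the gap of a letter.

Agent 2 is the chain given by Lemma 4.1. Only the distribution of $X_2(1)$ depends on $v$, and it is computable from $v$. For every schedule and every $i\ge1$, equation (1) becomes

$$e_i=-\kappa q_{i-1}+\sum_{j=1-B}^{i-1}w_{t_i-t_j}f_j. \tag{10}$$

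**Bounds for all schedules.** We claim that $|e_i|\le q_{i-1}/16$ for all $i$. This implies

$$f_i\ge q_{i-1}/16,\qquad q_{i-1}/2\le q_i\le q_{i-1}. \tag{11}$$

For fictitious indices the claim is (b). Suppose that it holds before index $i\ge1$. Only terms with $j\ge i-L$ contribute to (10), and by (11) their $f_j$ sum to at most $2^Lq_{i-1}$. Condition (c) completes the induction.

The same bound, together with (d), gives two facts.

- (P1) If some $t_i-t_j\le L$, with $j<i$, is not the duration of a regular word, then $e_i\le-\kappa q_{i-1}$. Indeed, that term of (10) is at most $-2^{L+3}\kappa q_{i-1}$, and the positive terms total at most $2^{L+3}\kappa q_{i-1}$.
- (P2) If no $t_i-t_j$ is the gap of a letter, then $e_i\le-\kappa q_{i-1}/2$.

**Regular schedules.** Call a schedule *regular* if $t_i-t_{i-1}=g(a_i)$ for all $i\ge1$, where $a_{1-B}\cdots a_0a_1a_2\cdots$ is a regular word. Let $M_n$ be the matrix of the $n$th block after the fictitious one, and put

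$$u^n=\kappa^2u^{n-1}M_n=\kappa^{2n+1}vM_1\cdots M_n\ge0 .$$

We show by induction that $e_i=\ell_{a_i}(u^n)$ when visit $i$ lies in block $n$. For block 0 this is the definition.

Let $i\ge1$ have position $l$ in block $n$. The sum in (10) equals (9), with $a=a_i$ and $F_k=f_{i-k}$. Any lag reaching beyond the fictitious past has coefficient zero. By the first identity in (8) and the induction hypothesis,

$$U_{a_i}(F)_r=e_{i-l}-e_{i-l-B+r}=u_r^{n-1}.$$

Also $\ell^-_{a_i}(u^n)=e_{i-1}$, where both sides are zero if $l=1$. The second identity in (8) now gives

$$e_i=-\kappa q_{i-1}+7\kappa f_{i-1}+\ell_{a_i}(u^n)-8\kappa e_{i-1}=\ell_{a_i}(u^n).$$

If some product satisfies (7), use one block for each of its matrices, set the flag only in the last block, and then stop. By (∗), this schedule has $J>0$.

If no product satisfies (7), then (∗) gives $J\le0$ for every finite regular schedule, including one that stops inside a block. Infinite regular schedules follow by taking limits.

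**Irregular schedules.** Let $i\ge1$ be the first visit at which a schedule ceases to be regular, and put $g=t_i-t_{i-1}$. We first show that

$$e_i\le-\kappa q_{i-1}/2. \tag{12}$$

If $g\le D$, then (P1) applies. If $g>D$ is not the gap of a letter, then (P2) applies, because $t_i-t_j>2D$ for all $j<i-1$.

Otherwise $g=g(a)$ for a letter $a$ that may not follow $a_{i-1}$. Suppose that (P1) does not apply. Then $a_{i-1}a$ and $a_{i-2}a_{i-1}a$ are both rearrangements of regular words. The first fact forces $a\,a_{i-1}$ to be regular, so $a$ and $a_{i-2}$ have the same phase. This contradicts the second fact, and proves (12).

Consider the visits after $i$. By (P1), a visit at most $D$ steps after its predecessor has negative excess. The $r$th of the remaining visits occurs no earlier than $t_i+rD$. Each of these is more than $L$ steps after every $t_j$ with $j<i-K$. By (10), (d) and (11), its excess is at most

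$$8\kappa\sum_{j\ge\max(i-K,\,1-B)}f_j\le2^{K+3}\kappa q_{i-1}.$$

The total contribution of visit $i$ and all later visits is therefore at most

$$\gamma^{t_i}\kappa q_{i-1}\Big(-\frac12+2^{K+3}\frac{\gamma^D}{1-\gamma^D}\Big)\le0 .$$

Hence no schedule is worth more than its longest regular prefix. It follows that $V_\gamma^*>0$ if and only if some product satisfies (7). □
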